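# How Far Can Federated Updates Be Amplified? Exact Thresholds for Periodic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized federated averaging (FedAvg) algorithm of Wang and Ji multiplies the update accumulated over $P$ rounds by a factor $\eta$. Existing analyses give sufficient conditions on $\eta$. We ask for the exact limit and for its dependence on client participation. For smooth convex losses and participation of period $P$, we find the limit in closed form in two regimes, with small and with large amounts of local training. It exceeds the limit given by averaged-operator theory, so the iterates converge even where their distance to the solution can increase. In particular, over-relaxed cyclic projections onto $P\ge16$ intersecting convex sets converge on every instance exactly when $0<\eta<2/(1+\cos^P(\pi/P))$. The classical condition is $\eta<1+1/P$. We also show that a mismatched period removes this gain, that random participation gives a margin independent of $P$, and that quadratic losses are not always the worst case.

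## 1 Introduction

Federated learning (FL) with $N$ clients seeks a minimizer of

$$f(x):=\frac1N\sum_{n=1}^N F_n(x),\qquad x\in\mathbb R^m. \tag{1}$$

In each round of FedAvg, the participating clients take $I$ gradient steps with learning rate $\gamma$, and the server averages their models.

**Amplification.** When clients take turns, a single round represents (1) poorly. Wang and Ji [1] therefore accumulate the updates of $P$ rounds and multiply the sum by $\eta$. For $L$-smooth losses, their theorem requires $\gamma LIP\le1/12$ and $\eta\gamma LIP\le1/2$. Their experiments indicate that both too little and too much amplification hurt.

**Open Problem.** Sufficient conditions do not locate the point where amplification breaks the algorithm. For convex losses, the widest general condition we know comes from averaged operators [5]:

$$\eta<1+\frac1\tau,\qquad \tau:=\frac{\gamma LIP}{2-\gamma L}. \tag{2}$$

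The underlying composition rule is tight [6], and (2) does not depend on the participation pattern. This leaves two questions:

*1. What is the largest amplification factor that guarantees convergence?*

*2. Does it depend on how the clients participate?*

**Table 1: Admissible amplification factors.** The number $r_*$ is defined in (5).

| Source | Setting | Condition | Remark |
|---|---|---|---|
| Wang and Ji [1] | Non-convex, $\gamma LIP\le\frac1{12}$ | $\eta\le\frac1{2\gamma LIP}$ | Sufficient |
| Averaged operators [5] | Convex | $\eta<1+\frac1\tau$ | Sufficient |
| **Thm. 3.1** | Periodic, $\tau<\frac14$ | $\eta<\frac2{1-(1-\gamma L)^{IP}}$ | Necessary and sufficient |
| **Thm. 3.1** | Periodic, $\tau\ge16$ | $\eta<\frac2{1+r_*^{IP}}\approx1+\frac{\pi^2}{4\tau}$ | Necessary and sufficient |
| **Prop. 4.1** | Arbitrary | $\eta\le1+\frac1\tau$ | Exact for boundedness |
| **Prop. 4.2** | Reshuffled or independent, $I=1$ | $1\le\eta\le\frac{17}{16}$ | Sufficient for every $P$ |

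Note: our results assume convex losses, and the last two rows assume a common minimizer.

**Our Contributions.** Beyond (2), the distance to a solution can increase. The accumulated update also need not be a gradient field [11]. The two usual convergence arguments are therefore unavailable. We instead compare each local step with the same step in all other cycles.

- We find the exact threshold for periodic participation in two regimes. The first contains all local learning rates allowed by the theorem in [1]. In the second, the admissible excess $\eta-1$ is asymptotically $\pi^2/4$ times that in (2).
- We separate arbitrary, periodic and random participation.
- We raise the admissible relaxation of alternating projections from $3/2$ to $16/9$. We also construct a periodic orbit with relaxation below $2$, which is impossible for subspaces.

We do not determine the exact threshold for $1/4\le\tau<16$.

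**Related Work.** Sufficient conditions on server learning rates appear in [1–4]. For identical convex objectives and $H$ local steps between server updates, Khaled et al. [3] allow $\gamma L(1+(\eta-1)_+H)\le1/4$. Condition (2) has the same form, with $H=IP$ and $2$ in place of $1/4$. For proximal gradient descent with $\gamma\le1/L$, relaxation below $2$ is known to be safe when the smooth term is quadratic [7].

The constant $\cos^P(\pi/P)$ is known from products of *linear* projections; see [12] for their numerical ranges. Our contribution is that it also governs convergence for nonlinear ones.

The proof builds on Zames–Falb multipliers [8], used for optimization in [10], and on the continuation argument of [9]. The new ingredient is a family of multipliers, one per local step, that is exact at the threshold. Our periodic orbit is built from roots of unity, an idea used for the heavy-ball method in [13].

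## 2 FedAvg with Amplified Updates

Round $t$ has participation weights $q_t^n\ge0$ with $\sum_nq_t^n=1$. It computes

$$y^n_{t,0}=x_t,\qquad y^n_{t,i+1}=y^n_{t,i}-\gamma\nabla F_{n,i}(y^n_{t,i})\quad(0\le i<I),\qquad x_{t+1}=\sum_nq_t^ny^n_{t,I}. \tag{3}$$

Here $F_n=\frac1I\sum_iF_{n,i}$, so a client may pass through $I$ fixed minibatches. Taking $F_{n,i}=F_n$ gives the algorithm of [1] with exact gradients.

A *cycle* consists of $P$ rounds. If cycle $k$ starts at $x^k$ and changes the model by $u^k$, the next cycle starts at

$$x^{k+1}=x^k+\eta u^k. \tag{4}$$

Throughout, $P\ge2$ and

$$\beta:=\gamma L,\qquad \mu:=1-\beta,\qquad b:=\frac{2-\beta}{\beta},\qquad J:=IP,\qquad\text{so that }\tau=J/b.$$

## 3 Convergence Analysis and Main Result

**Assumption 1** (Convexity and Lipschitz gradient). Each $F_{n,i}$ is convex with $L$-Lipschitz gradient, and $0<\gamma\le1/L$.

**Assumption 2** (Periodic participation). We have $q^n_{t+P}=q^n_t$, so that $u^k=u(x^k)$ for a fixed map $u$. This map has a zero.

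A zero exists if the losses share a minimizer or are all strongly convex. Without a zero, (4) cannot converge for any $\eta>0$. The zeros do not depend on $\eta$, so the possible limits are those of plain FedAvg. We impose no bound on data heterogeneity.

When $b\sin(\pi/J)<1$, let $r_*$ be the larger root of

$$r^2-(1+\mu)\cos(\pi/J)\,r+\mu=0. \tag{5}$$

**Theorem 3.1.** *Define*

$$\eta^*:=\frac{2}{1-\mu^J}\quad\text{if }\tau<\tfrac14,\qquad\qquad \eta^*:=\frac{2}{1+r_*^J}\quad\text{if }\tau\ge16 .$$

*(a) Under Assumptions 1 and 2, if $0<\eta<\eta^*$, then $x^k$ converges to a zero of $u$. For every zero $\bar x$,*

$$\sum_{k\ge0}\|u^k\|^2\le C\|x^0-\bar x\|^2,$$

*where $C$ depends only on $\beta$, $J$ and $\eta$.*

*(b) There is an instance with $P$ clients taking turns, and quadratic losses on $\mathbb R^2$ with a common minimizer, on which $x^k$ fails to converge for every $\eta\ge\eta^*$. It grows exponentially if $\eta>\eta^*$.*

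*Proof Sketch.* Convexity gives an inequality between any two executions of the same local step. We sum these inequalities and take a Fourier transform over cycles. Suitable weights diagonalize the resulting quadratic form in the $J$ steps, reducing its positivity to a scalar inequality. The main difficulty is to make all the weights nonnegative. Positivity gives an estimate for finitely supported sequences, and continuation in $\eta$ transfers it to actual trajectories. Appendix A contains the full proof. ∎

**Corollary 3.2** (Large local training). *Uniformly in $\beta\in(0,1]$, we have $\eta^*=1+\frac{\pi^2}{4\tau}+\mathcal O(\tau^{-3})$ as $\tau\to\infty$.*

**Corollary 3.3** (Cyclic projections). *Let $P\ge16$, and let $\Pi$ be a composition of $P$ projections onto closed convex sets, or of $P$ proximal maps. If $\Pi$ has a fixed point, the iteration $x^{k+1}=x^k+\eta(\Pi(x^k)-x^k)$ converges to one whenever*

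$$0<\eta<\frac{2}{1+\cos^P(\pi/P)}.$$

*At or above this bound, it fails for $P$ lines in the plane.*

## 4 Interpreting and Applying the Threshold

Assumption 1 remains in force in this section.

### 4.1 Discussion on $P$: Effect of a Mismatched Period

Theorem 3.1 uses the fact that every cycle repeats the same steps. Without this, the classical limit is exact.

**Proposition 4.1** (Arbitrary participation). *Suppose that the losses share a minimizer $x^*$. If $0<\eta\le1+1/\tau$, then $\|x^k-x^*\|$ is nonincreasing for every participation pattern. For every $\eta>1+1/\tau$, there is a quadratic instance on which it grows exponentially. In this instance, the clients take turns with a period that is a multiple of $P$.*

Thus, amplifying before the true participation period ends can destroy the entire gain in Theorem 3.1.

### 4.2 Discussion on the Order: Effect of Random Participation

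For arbitrary and periodic participation, the admissible excess $\eta-1$ vanishes as $P$ grows with $\gamma$ fixed. A random order prevents this.

**Proposition 4.2** (Random participation). *Let $I=1$ and $1\le\eta\le17/16$, and suppose that the losses share a minimizer $x^*$. Assume one of the following:*

- *Each cycle splits a fresh uniform permutation of the clients into $P$ equal groups, with equal weights within a group.*
- *The vectors $(q^n_t)_n$ are independent and identically distributed, with $\mathbb E q_t^n=1/N$.*

*Then, for every multiple $T$ of $P$,*

$$\frac1T\sum_{t<T}\mathbb E[f(x_t)-f(x^*)]\le\frac{7\|x_0-x^*\|^2}{\gamma T}.$$

For example, take $\gamma=1/L$, $\eta=17/16$ and $P\ge40$. A fixed order can diverge exponentially, while reshuffling the same clients gives error $\mathcal O(1/T)$. The new point is the margin above $\eta=1$; see [14] for recent results on reshuffling without amplification.

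### 4.3 Discussion on $\tau$: The Intermediate Range

In both regimes of Theorem 3.1, quadratics are the worst case. This fails at $\tau=2$, where (2) gives $\eta<3/2$.

**Proposition 4.3** (Two rounds). *Let $P=2$, $I=1$ and $\gamma=1/L$, and let Assumption 2 hold.*

*(a) The iterates converge for $0<\eta<16/9$.*

*(b) For quadratic losses, they converge for $0<\eta<2$.*

*(c) For every $\eta<2$ sufficiently close to $2$, there are two intersecting polytopes in $\mathbb R^5$ whose half squared distance functions produce an orbit of period six.*

Part (a) also covers relaxed proximal gradient descent with any $\gamma\le1/L$, because a proximal step is a unit gradient step on a Moreau envelope. Part (c) shows that the quadratic hypothesis in [7] cannot be removed.

## 5 Discussions and Insights

**Two Causes of Instability.** With little local training, the worst case is ordinary overshooting on a one-dimensional quadratic. With much local training, successive clients can rotate the error through half a turn while barely shrinking it. Amplification then enlarges the reversed error. If the clients change between cycles, arbitrarily small rotations can be repeated along the trajectory, which gives the lower threshold of Proposition 4.1.

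**Full Local Gradients.** Theorem 3.1(a) covers $F_{n,i}=F_n$. For $I>1$, however, the rotating examples use different minibatch losses. With full gradients, $I$ steps on a rank-one quadratic act as one step with $\beta'=1-\mu^I$. The examples then apply with $\tau$ replaced by $P\beta'/(2-\beta')=\tau(1-\mathcal O(\beta^2I^2))$. Hence the constant $\pi^2/4$ remains sharp as $\gamma LI\to0$ and $\tau\to\infty$.

**Gradient Noise.** Throughout the new range $1+1/\tau\le\eta<\eta^*$, estimate (A.5) allows arbitrary errors $d^k$ in (4). Stochastic gradients of variance $\sigma^2$ give $\mathbb E\|d^k\|^2\le(\eta\gamma J\sigma)^2$, because local steps are nonexpansive. The average of $\mathbb E\|u(x^k)\|^2$ over $K$ cycles is therefore $\mathcal O(\|x^0-\bar x\|^2/K+\gamma^2\sigma^2)$, with a constant depending on $\beta,J,\eta$.

## 6 Conclusion

We have determined the exact limit of amplification for smooth convex losses under periodic participation, when $\tau<1/4$ or $\tau\ge16$. It exceeds the limit for arbitrary participation, and random participation leaves more room still for long cycles. The intermediate range and non-convex losses remain open. Proposition 4.3 shows that studying quadratics alone cannot settle the intermediate range.

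# Appendix

## A Proofs

### A.1 Preliminaries

If $\phi$ is convex and $\beta$-smooth, with gradients $g,\tilde g$ at $y,\tilde y$, then [15, Thm. 2.1.5]

$$\phi(\tilde y)\ge\phi(y)+\langle g,\tilde y-y\rangle+\tfrac1{2\beta}\|g-\tilde g\|^2. \tag{A.1}$$

Adding the same inequality with the points exchanged gives

$$\|(y-g)-(\tilde y-\tilde g)\|^2\le\|y-\tilde y\|^2-b\|g-\tilde g\|^2. \tag{A.2}$$

Thus $x\mapsto x+u(x)$ is nonexpansive, and the zeros of $u$ form a convex set.

**Centering.** Fix a zero $\bar x$ of $u$, or a common minimizer. For each local step, let $\bar y$ be its starting point in the cycle from $\bar x$, and put

$$\phi(y):=\gamma\big[F_{n,i}(\bar y+y)-F_{n,i}(\bar y)-\langle\nabla F_{n,i}(\bar y),y\rangle\big].$$

Differences from the reference cycle follow (3), with unit gradient steps on these functions. Each $\phi$ is convex and $\beta$-smooth, with minimum $\phi(0)=0$. We use these coordinates, so $\bar x=0$.

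In one cycle, $-u$ is a weighted sum of the gradients $g$, with weights $q$ totaling $J$. By (A.2), Jensen's inequality and Cauchy–Schwarz,

$$\|x+u\|^2\le\|x\|^2-b\sum q\|g\|^2\le\|x\|^2-\|u\|^2/\tau .$$

Consequently,

$$\begin{aligned}\|x+\eta u\|^2&=(1-\eta)\|x\|^2+\eta\|x+u\|^2+\eta(\eta-1)\|u\|^2\\&\le\|x\|^2-\eta(1+1/\tau-\eta)\|u\|^2.\end{aligned} \tag{A.3}$$

For $\eta<1+1/\tau$, this proves the sum bound in Theorem 3.1(a).

For any $\eta$, under Assumption 2, $\sum_k\|u^k\|^2<\infty$ implies convergence. Indeed, (A.3) shows that the distance to each zero has a finite limit. Some subsequence therefore converges, its limit is a zero, and the whole sequence converges to that zero.

**Planar examples.** Identify $\mathbb R^2$ with $\mathbb C$. For $a=e^{\mathrm i\psi}$, a step on $\frac L2\langle a,y\rangle^2$ sends $1$ to $\nu=1-\beta\cos\psi\,e^{\mathrm i\psi}$. These points fill the circle

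$$|\nu|^2-(1+\mu)\operatorname{Re}\nu+\mu=0,\qquad\text{equivalently}\qquad 1-|\nu|^2=b|1-\nu|^2. \tag{A.4}$$

Use one client per round, and rotate $a$ by $j\arg\nu$ at step $j=tI+i$. The cycle is then a real-linear map sending $1$ to $\nu^J$. After amplification, it sends $1$ to

$$\Lambda:=1-\eta+\eta\nu^J.$$

### A.2 Lemmas

For $\omega\in[0,2\pi]$, write

$$z=e^{\mathrm i\omega},\qquad \lambda=1+\frac{z-1}{\eta},\qquad B(s,s')=\overline{(s'-s)}\,(s'-\mu s).$$

Call $Z(\omega)$ *admissible* if $Z=\sum_{p\ne0}c_p(1-z^p)$ with summable $c_p\ge0$.

**Lemma A.1.** *Let Assumptions 1 and 2 hold, and let $1\le\eta_0<1+1/\tau$. Suppose there are $c,C>0$ such that, for every $\eta\in[\eta_0,\eta_1]$, some admissible $Z_0,\dots,Z_{J-1}$ satisfy the following for all $\omega$ and all complex sequences $s$:*

*(i) $|Z_j|\le C|1-z|$.*

*(ii) $\sum_{j<J}\operatorname{Re}[Z_jB(s_j,s_{j+1})]\ge c|1-z|^2\sum_{j<J}|s_j|^2$ whenever $s_J=\lambda s_0$.*

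*(iii) $\sum_{i<I}\operatorname{Re}[Z_{tI+i}B(s_i,s_{i+1})]\ge0$ whenever $s_0=0$ and $0\le t<P$.*

*Then there is $\Gamma=\Gamma(c,C)$ such that, for each such $\eta$, every sequence with $x^{k+1}=x^k+\eta u(x^k)+d^k$ satisfies*

$$\sum_{k\le K}\|u(x^k)\|^2\le\Gamma^2\Big(\|x^0\|^2+\sum_{k<K}\|d^k\|^2\Big)\quad\text{for all }K. \tag{A.5}$$

*Proof. Step 1: finitely supported sequences.* Let $(x^k)_{k\in\mathbb Z}$ have finite support, and define $d^k$ by the recursion.

Fix one local step of one client. In the cycle from $x^k$, let it send $y^k$ to $y'^k=y^k-g^k$. Put

$$w^k=y^k-g^k/\beta,\qquad \psi^k=\phi(y^k)-\|g^k\|^2/(2\beta).$$

Inequality (A.1) becomes $\langle g^k,w^k-w^{k+p}\rangle\ge\psi^k-\psi^{k+p}$. The right side sums to zero over $k$.

Let $\hat y=\sum_ky^kz^{-k}$, and extend $B$ to vectors by summing over coordinates. Since $\beta w^k=y'^k-\mu y^k$, Parseval's identity gives

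$$\int_0^{2\pi}\operatorname{Re}[ZB(\hat y,\hat y')]\,d\omega\le0\quad\text{for every admissible }Z.$$

Apply this to step $(t,i,n)$ with $Z=q_t^nZ_{tI+i}$, and sum. Split each $\hat y^n_{t,i}$ into its $q_t$-weighted mean $s_{tI+i}$ and a deviation. The means agree at round boundaries by (3), and the cross terms vanish. The deviations start each round at zero, so (iii) lets us discard them. This leaves

$$\int_0^{2\pi}\sum_{j<J}\operatorname{Re}[Z_jB(s_j,s_{j+1})]\,d\omega\le0,\qquad s_0=\hat x,\quad s_J=\lambda s_0-\hat d/\eta .$$

Write $|s|^2=\sum_{j<J}\|s_j\|^2$. By (i) and $|\lambda|\le1$, replacing $s_J$ by $\lambda s_0$ changes the integrand by at most $C|1-z|(4|s|\|\hat d\|+\|\hat d\|^2)$. Condition (ii) and Young's inequality now bound $\int|1-z|^2|s|^2$ by a constant times $\int\|\hat d\|^2$. Since $\eta u(x^k)=x^{k+1}-x^k-d^k$, we obtain

$$\sum_k\|u(x^k)\|^2\le\Gamma^2\sum_k\|d^k\|^2. \tag{A.6}$$

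*Step 2: continuation.* Call $\eta$ *good* if every trajectory of (4) converges. By Section A.1, $\eta_0$ is good.

Let $\eta\in[\eta_0,\eta_1]$ be good, and take any $x^0,\dots,x^K$. Set $x^k=0$ for $k<0$, which creates the error $d^{-1}=x^0$. After time $K$, follow (4), which converges to a zero $x^\infty$. At a late time jump to $x^\infty$, and then move to $0$ in $M$ equal steps.

The jump creates an arbitrarily small error. The final segment consists of zeros of $u$, so its squared errors total $\|x^\infty\|^2/M$. Applying (A.6) and passing to the limit proves (A.5) for this $\eta$.

A trajectory with factor $\eta'$ has errors $d^k=(\eta'-\eta)u(x^k)$. If $|\eta'-\eta|\le1/(2\Gamma)$, then (A.5) gives $\sum_k\|u(x^k)\|^2\le\frac43\Gamma^2\|x^0\|^2$, so $\eta'$ is good. Finitely many such moves cover $[\eta_0,\eta_1]$. ∎

**Lemma A.2.** *Let $\Theta\in C^2[0,2\pi]$ satisfy $\Theta(2\pi-\omega)=\overline{\Theta(\omega)}$ and $0\le\operatorname{Re}\Theta\le1$. Put*

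$$\mathcal D\Theta=\cos\tfrac\omega2\,\Theta'+\sin\tfrac\omega2\,\Theta'',\qquad \xi=1-\operatorname{Re}\Theta(0)+\int_0^{2\pi}|\mathcal D\Theta|\,d\omega .$$

*If $0\le\kappa\le1/4$ and $\xi+3\kappa\le0.95$, then $\sin\frac\omega2\,\Theta\,|1+\kappa z|^{2a}$ is admissible for every $a\in[0,1]$.*

*Proof.* Let $M_p$ be the Fourier coefficients of $\frac\pi2\sin\frac\omega2\,\Theta$. They are real, and $0\le M_0\le1$. Integrating by parts twice gives

$$(4p^2-1)M_p=-\operatorname{Re}\Theta(0)-\int_0^{2\pi}\mathcal D\Theta\,z^{-p}\,d\omega .$$

Hence $M_p\le-(1-\xi)/(4p^2-1)$ for $p\ne0$, and $|M_p|\le2/|4p^2-1|$ for all $p$.

The coefficients of $|1+\kappa z|^{2a}$ are

$$R_{\pm l}=\sum_{n\ge0}\binom an\binom a{n+l}\kappa^{2n+l}\qquad(l\ge0).$$

The binomial coefficients alternate in sign from $n=1$ on. They satisfy $|\binom an|\le a$ for $n\ge1$ and $|\binom an|\le1/(4n)$ for $n\ge2$. Therefore

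$$R_0\ge1,\qquad 0\le R_1\le\kappa,\qquad |R_l|\le\frac{4\kappa^l}{15\,l}\ \ (l\ge2),\qquad \sum_{l\ge2}|R_l|\le\frac1{90}.$$

The product has coefficients $W_p=R_0M_p+\sum_{l\ge1}R_l(M_{p-l}+M_{p+l})$. For $|p|=1$,

$$W_p\le-\frac{1-\xi}3+\kappa+\frac43\cdot\frac1{90}<0.$$

For $|p|\ge2$, the term $l=1$ is nonpositive. For $l\ge2$ we have

$$\frac{4p^2-1}{|4(|p|-l)^2-1|}\le4l^2-1.$$

Indeed, equality holds when $|p|=l$, and otherwise the ratio is at most $(2l+1)(2l+3)/3$. Thus $(4p^2-1)(|M_{p-l}|+|M_{p+l}|)\le8l^2$, and

$$(4p^2-1)W_p\le-(1-\xi)+\frac{32}{15}\sum_{l\ge2}l\kappa^l\le-(1-\xi)+2\kappa<0 .$$

The coefficients are summable, and the product vanishes at $\omega=0$. It is therefore admissible. ∎

### A.3 Proof of Theorem 3.1

**Part (b).** Both $\nu=\mu$ and $\nu=r_*e^{\mathrm i\pi/J}$ lie on the circle (A.4). Use the first when $\tau<1/4$ and the second when $\tau\ge16$. Then $\Lambda=1-2\eta/\eta^*$ is real, so $x^0=1$ gives $x^k=\Lambda^k$. This proves (b).

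**Part (a).** We verify Lemma A.1 on $[\eta_0,\eta_1]$ for any $\eta_1<\eta^*$, with $\eta_0$ chosen below. Smaller factors are covered by (A.3).

Let $\kappa=\eta-1$ when $\tau\ge16$, and $\kappa=1/(\eta-1)$ when $\tau<1/4$. In both cases we will have $\kappa\le1/4$ and

$$|\lambda|=\frac{|1+\kappa z|}{1+\kappa}=:e^{-\ell},\qquad 0\le\ell\le\ell_1:=2\operatorname{artanh}\kappa .$$

In particular, $3/5\le|\lambda|\le1$. Put $\delta=\ell/J$ and $r=e^{-\delta}$, and define

$$h_a(x)=\cosh x-a\sinh x,\qquad h=h_{1/b},\qquad\text{so that }h(\delta)=\frac{r+\mu/r}{1+\mu}.$$

Our multipliers are

$$Z_j=\sin\tfrac\omega2\;\Theta\;|\lambda|^{2-2j/J},$$

for a bounded function $\Theta=\Theta_1+\mathrm i\Theta_2$ chosen below. Condition (i) is immediate.

A sequence with $s_J=\lambda s_0$ has an expansion $s_j=\sum_\nu a_\nu\nu^j$ over the roots $\nu=re^{\mathrm i\vartheta}$ of $\nu^J=\lambda$. These modes are orthogonal for the weights $r^{-2j}$, so

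$$\sum_{j<J}r^{-2j}\operatorname{Re}[\Theta B(s_j,s_{j+1})]=Jr(1+\mu)\sum_\nu\Xi_\nu|a_\nu|^2,$$

where

$$\Xi_\nu=\Theta_1\big(h(\delta)-\cos\vartheta\big)+\frac{\Theta_2}{b}\sin\vartheta .$$

Also, $J\sum_\nu|a_\nu|^2\ge\sum_{j<J}|s_j|^2$. Hence (ii) follows if, uniformly in $\eta$, $\omega$ and $\nu$,

$$\Xi_\nu\ge c'\sin\tfrac\omega2\quad\text{for some }c'>0. \tag{A.7}$$

**Case 1: $\tau\ge16$.** Take $\eta_0=1$, so $\lambda=(z+\kappa)/(1+\kappa)$. Let $\arg\lambda$ increase from $0$ to $2\pi$, and choose

$$v=\pi-\arg\lambda,\qquad \Theta=\cos(v/J)+\mathrm i\,b\sin(v/J).$$

*Size of $\kappa$.* Let $\delta_*=-\log r_*$. On $[0,\delta_*]$, the function $h$ decreases from $1$ to $\cos(\pi/J)$. Put $H=-\log h$ and $E=H(\delta_*)$. The identity $h^2-h'^2=1-b^{-2}$ gives, on this interval,

$$\frac{0.98}{b}\le\sqrt{b^{-2}-\sin^2(\pi/J)}\le H'\le\frac1b . \tag{A.8}$$

Since $J\ge16$, we have $E\le\frac12\tan^2(\pi/J)\le5.07/J^2$. Therefore

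$$\kappa<\eta^*-1=\tanh(J\delta_*/2)\le\frac{5.07}{1.96\,\tau}\le0.162 .$$

In particular, $\ell_1<J\delta_*$ and $E_1:=H(\ell_1/J)<E$.

*Admissibility.* Differentiating $\arg(z+\kappa)$ gives

$$\frac1{1+\kappa}\le-v'\le\frac1{1-\kappa},\qquad |v''|\le\frac{\kappa}{(1-\kappa)^2}.$$

Moreover, $|\Theta|\le1.02$, $|d\Theta/dv|\le1/\tau$ and $d^2\Theta/dv^2=-\Theta/J^2$. Thus $|\Theta'|\le0.075$ and $|\Theta''|\le0.021$, which give

$$\xi\le1-\cos(\pi/16)+4(0.075+0.021)<0.41 .$$

Lemma A.2 applies.

*Condition (ii).* Each $\vartheta+v/J$ is an odd multiple of $\pi/J$, so

$$\Xi_\nu\ge h(\delta)\cos(v/J)-\cos(\pi/J).$$

We claim that

$$H(\delta)\le E_1(1-v^2/\pi^2). \tag{A.9}$$

This is trivial for $\kappa=0$. Otherwise, the identity $|(1+\kappa)\lambda-\kappa|=1$ reads

$$2\kappa\cos^2(v/2)=\sinh\ell-\kappa(\cosh\ell-1).$$

On $[0,\ell_1]$, the right side has derivative $h_\kappa(\ell)\in[\sqrt{1-\kappa^2},1]\subset[0.98,1]$. Regard $H(\delta)$ as a function of $\cos^2(v/2)\in[0,1]$. It rises from $0$ to $E_1$, and by (A.8) its slope lies in $[0.96E_1,E_1/0.96]$.

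For $|v|\le\pi/2$, this gives $H(\delta)\le E_1(1-0.96\sin^2(v/2))$, and we use $\sin^2(v/2)\ge2v^2/\pi^2$. For $\pi/2\le|v|\le\pi$, it gives

$$H(\delta)\le\frac{E_1\cos^2(v/2)}{0.96}\le E_1\cos(v/2)\le E_1(1-v^2/\pi^2).$$

This proves (A.9).

The power series of $-\log\cos$ has nonnegative coefficients, so $-\log\cos(v/J)\le Ev^2/\pi^2$. Together with (A.9), this yields

$$h(\delta)\cos(v/J)-\cos(\pi/J)\ge\cos(\pi/J)\,(E-E_1)(1-v^2/\pi^2). \tag{A.10}$$

The difference $E-E_1$ is bounded away from zero for $\eta\le\eta_1$. The lower bound on $-v'$ shows that $1-v^2/\pi^2$ is at least a constant times $\sin(\omega/2)$. Hence (A.7) holds.

*Condition (iii).* Put $\sigma_i=r^{-i}s_i$. Up to a nonnegative factor, the sum in (iii) equals

$$\sum_{i<I}\Big[\cos(v/J)\big(r^2|\sigma_{i+1}|^2+\mu|\sigma_i|^2\big)-r(1+\mu)\operatorname{Re}\big(e^{\mathrm iv/J}\bar\sigma_i\sigma_{i+1}\big)\Big].$$

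Since $h'(\delta)\le0$, we have $r^2\ge\mu$. With $\Sigma=\sum_{0<i<I}|\sigma_i|^2+\frac12|\sigma_I|^2$, the sum is therefore at least

$$r(1+\mu)\Big[h(\delta)\cos(v/J)\,\Sigma-\sum_{i<I}|\sigma_i||\sigma_{i+1}|\Big].$$

Reflect the sequence about index $I$. The path on $2I-1$ vertices has largest eigenvalue $2\cos(\pi/2I)$, so the last sum is at most $\cos(\pi/2I)\Sigma$. Now (iii) follows from (A.10) and $J\ge2I$.

**Case 2: $\tau<1/4$.** Take $\eta_0=1+1/\kappa_0$, where $\kappa_0=\min\{1/4,5\tau/4\}>\tau$. Then $\kappa\le\kappa_0$ and $\lambda=(1+\kappa z)/(1+\kappa)$. Choose

$$\Theta=1+\tfrac{\mathrm i}8\cos\tfrac\omega2 .$$

Here $\xi=3/16$, so Lemma A.2 applies.

*Condition (ii).* By symmetry, assume $\omega\in[0,\pi]$. Put $\theta=\arg\lambda\in[0,\pi/2)$. The identity $|(1+\kappa)\lambda-1|=\kappa$ reads $\cos\theta=h_\kappa(\ell)$.

For $0<a<1$ and $x_a=2\operatorname{artanh}a$, we have

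$$1-h_a(x)=\frac{2\sinh(x/2)\sinh((x_a-x)/2)}{\cosh(x_a/2)}.$$

This is negative for $x>x_a$. For $0\le x\le x_a$, it lies between $\frac12\sqrt{1-a^2}\,x(x_a-x)$ and $\frac12x(x_a-x)$.

The condition $\eta<\eta^*$ is equivalent to $Jx_{1/b}<\ell_1$. For the root with $\vartheta=\theta/J$, it follows that

$$1-h(\delta)\le\frac{\ell(\ell_1-\ell)}{2J^2}\le\frac{1-\cos\theta}{J^2\sqrt{1-\kappa^2}}\le(1+\kappa^2)(1-\cos\vartheta).$$

Also,

$$\tan\frac\vartheta2\le\frac{\tan\theta}{2J}\le\frac{\kappa\cos(\omega/2)}{J(1-\kappa)}.$$

Therefore

$$\Xi_\nu\ge\frac{\sin\vartheta\cos(\omega/2)}J\Big(\frac\tau8-\frac{\kappa^3}{1-\kappa}\Big)\ge\frac{\tau}{48J}\sin\vartheta\cos\frac\omega2 .$$

This bound is positive on $(0,\pi)$ and at least a constant times $\omega$ near zero. At $\omega=\pi$, we have $\Xi_\nu=h(\ell_1/J)-1>0$. Compactness gives (A.7) for this root.

Every other root has $\pi/J\le|\vartheta|\le\pi$. Using $1-h\le b^{-2}=\tau^2/J^2$, we obtain

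$$\Xi_\nu\ge\frac{2\vartheta^2}{\pi^2}-\frac{\tau|\vartheta|}{8J}-\frac{\tau^2}{J^2}\ge\frac1{J^2}.$$

*Condition (iii).* With $\Delta_i=s_{i+1}-s_i$, we have $B(s_i,s_{i+1})=|\Delta_i|^2+\beta\bar\Delta_is_i$. Since $s_0=0$,

$$\sum_i|\Delta_i||s_i|\le\frac I2\sum_i|\Delta_i|^2 .$$

Furthermore, $\beta I\le\tau<1/4$, $|\Theta|\le1.01$, and the weights $|\lambda|^{2-2j/J}$ lie in $[9/25,1]$. The sum in (iii) is thus at least $\sin\frac\omega2\,(\frac9{25}-\frac{1.01}8)\sum_i|\Delta_i|^2\ge0$.

In both cases, Lemma A.1 with $d^k=0$ gives the sum bound, and Section A.1 gives convergence. ∎

### A.4 Proofs of Corollaries 3.2 and 3.3 and Proposition 4.1

By (A.8), $\delta_*=bE(1+\mathcal O(\tau^{-2}))$, where $E=\frac{\pi^2}{2J^2}(1+\mathcal O(\tau^{-2}))$. Substituting into $\eta^*-1=\tanh(J\delta_*/2)$ proves Corollary 3.2.

For Corollary 3.3, take the losses to be Moreau envelopes and set $L=\gamma=I=1$. Then $\tau=P$ and $r_*=\cos(\pi/P)$. The steps of the planar example are projections onto lines.

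The first claim of Proposition 4.1 is (A.3). For the second, let $\nu\to1$ along the circle (A.4). Then

$$\frac{1-|\nu|^{2J}}{|1-\nu^J|^2}\to\frac1\tau .$$

If $\eta>1+1/\tau$, the identity in (A.3) therefore gives $|\Lambda|>1$ for $\nu\ne1$ close to $1$. The argument of $\Lambda$ is continuous and nonconstant there, so we may choose it to be a rational multiple of $2\pi$. In cycle $k$, use the planar example rotated by $k\arg\Lambda$. Only finitely many clients are needed, they take turns periodically, and $x^k=\Lambda^k$. ∎

### A.5 Proof of Proposition 4.2

Center at $x^*=0$, and put $\kappa=\eta-1$ and $R=\|x_0\|$. Each round is a step $y'=y-\nabla\phi(y)$ on a convex $1$-smooth function with minimum $\phi(0)=0$. By (A.1), $\|\nabla\phi\|^2\le2\phi$. Convexity, (A.1) and smoothness then give, respectively,

$$\|y'-w\|^2\le\|y-w\|^2+2\phi(w),\qquad \|y'\|^2\le\|y\|^2-2\phi(y),\qquad \phi(w)\le2\phi(y)+\|w-y\|^2. \tag{A.11}$$

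In cycle $k$, denote the round functions by $\phi_t$ and the iterates before amplification by $y_0,\dots,y_P$. Put

$$a_t=\mathbb E\phi_t(y_t),\qquad D_k=\sum_{t<P}a_t,\qquad U_k=\mathbb E\|u^k\|^2,\qquad \Phi=\gamma P(f-f(0)).$$

Choose $w$ uniformly from $y_0,\dots,y_{P-1}$. We claim that

$$\mathbb E\|y_P-w\|^2\le2D_k,\qquad \mathbb E\Phi(w)\le3D_k. \tag{A.12}$$

Exchangeability gives $\mathbb E\phi_s(y_t)=a_t$ for $s\ge t$. Hence (A.11) gives $\mathbb E\|y_P-y_t\|^2\le2(P-t)a_t$, which proves the first bound. Under independent participation, $\mathbb E\Phi(y_t)=Pa_t$, which proves the second.

Under reshuffling, we use a stability argument in the spirit of [16]. For $s<t$, let $\tilde y$ result from the first $t$ rounds with round $s$ omitted. Nonexpansiveness gives $\|y_t-\tilde y\|^2\le2\phi_s(y_s)$. The pair $(\tilde y,\phi_s)$ has the law of $(y_{t-1},\phi_{t-1})$, so $\mathbb E\phi_s(y_t)\le2a_{t-1}+2a_s$. Since $\sum_s\phi_s=\Phi$,

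$$\mathbb E\Phi(y_t)\le(P-t)a_t+2ta_{t-1}+2\sum_{s<t}a_s .$$

After summing over $t$, each $a_s$ has coefficient at most $3P$. This proves (A.12).

Now apply the first inequality of (A.11) throughout cycle $k+1$, with this same $w$. Because $x^{k+1}-w=\kappa u^k+(y_P-w)$, we get

$$U_{k+1}\le6D_k+2\sqrt{U_{k+1}}\big(\kappa\sqrt{U_k}+\sqrt{2D_k}\big)\le14D_k+\big(\kappa+\tfrac14\big)U_{k+1}+\kappa U_k .$$

The second inequality of (A.11) and the identity in (A.3) give

$$2\sum_{k<K}D_k\le R^2+\kappa\sum_{k<K}U_k .$$

For $\kappa\le1/16$, these two estimates imply

$$\frac{11}{16}\sum_{k=1}^KU_k\le7R^2+\frac12\sum_{k=0}^{K-1}U_k .$$

Since $U_0\le4R^2$, we obtain $\sum_kU_k\le52R^2$ and then $3\sum_kD_k\le7R^2$. Summing the second bound of (A.12) over cycles finishes the proof. ∎

### A.6 Proof of Proposition 4.3

**(a)** Here $\mu=0$. Apply Lemma A.1 with $\eta_0=1$ and

$$Z_0=1-z^{-1},\qquad Z_1=1-z^{-1}+\tfrac32|1-z|^2 .$$

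These are admissible, and (i) and (iii) are immediate. With $a=1-1/\eta$, the sum in (ii) equals

$$|1-z|^2\Big(\tfrac12|s_1|^2+2|\lambda|^2|s_0|^2-\operatorname{Re}\big[(a+\tfrac32\lambda)\bar s_1s_0\big]\Big).$$

The form in parentheses is positive definite if $|a+\frac32\lambda|^2<4|\lambda|^2$. Both sides are affine in $\cos\omega$, so it suffices to check $\lambda=1$ and $\lambda=2a-1$. Both checks hold for $0\le a<7/16$, that is, for $1\le\eta<16/9$. Compactness gives a uniform constant on $[1,\eta_1]$ for each $\eta_1<16/9$.

**(b)** The linear part of the cycle is a product of two positive semidefinite contractions. Its eigenvalues lie in $[0,1]$, and the eigenvalue $1$ is semisimple because the product is a contraction. Amplification with $0<\eta<2$ sends every other eigenvalue into $(-1,1)$.

**(c)** Work in $\mathbb C^2\times\mathbb R$. Let $(z_1,z_2,z_3)=(e^{\mathrm i\pi/3},e^{2\mathrm i\pi/3},-1)$ and $\lambda_l=(1+z_l)/2$. Set

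$$(m_1,m_2,m_3)=\big(1,\tfrac{25}{24},4\big),\qquad (p_1,p_2,p_3)=\big(\tfrac{25}{24}\lambda_1,\ \lambda_2+\tfrac14,\ \tfrac12\big).$$

Define three sequences of period six:

$$x^k=(\sqrt{m_l}\,z_l^k)_l,\qquad y^k=(\sqrt{m_l}\,p_lz_l^k)_l,\qquad w^k=x^k+\frac{x^{k+1}-x^k}{\eta}.$$

The polytopes $C_1=\operatorname{conv}\{y^k\}$ and $C_2=\operatorname{conv}\{w^k\}$ both contain $0$. We show that, for $j=1,\dots,5$,

$$\langle x^0-y^0,y^0-y^j\rangle>0,\qquad \langle y^0-w^0,w^0-w^j\rangle>0. \tag{A.13}$$

The first inner product is $\sum_l\operatorname{Re}[A_l(1-z_l^j)]$, where $A_l=m_l(p_l-|p_l|^2)$. Explicitly,

$$A_1=\tfrac{25}{24}\big(-\tfrac1{32}+\mathrm i\tfrac{\sqrt3}4\big),\qquad A_2=\tfrac{25}{24}\big(\tfrac1{16}+\mathrm i\tfrac{\sqrt3}4\big),\qquad A_3=1 .$$

For odd $j$, the third term equals $2$, and each other term has modulus below $1$. For $j=2,4$, we have $z_2^j=\overline{z_1^j}$, so the sum equals $\frac32(A_1+\bar A_2)=\frac{25}{512}$.

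At $\eta=2$, the second inner product equals

$$\tfrac1{32}\big(1-\cos\tfrac{\pi j}3\big)+\tfrac18\operatorname{Re}\big[e^{\mathrm i\pi/3}(1-z_2^j)\big].$$

The first term is positive. The second is nonnegative, because $1-z_2^j\in\{0,\sqrt3e^{\pm\mathrm i\pi/6}\}$. By continuity, (A.13) holds for all $\eta$ sufficiently close to $2$.

By (A.13) and rotational symmetry, $y^k$ is the projection of $x^k$ onto $C_1$, and $w^k$ is the projection of $y^k$ onto $C_2$. Finally, $x^k+\eta(w^k-x^k)=x^{k+1}$, so the algorithm has an orbit of period six. ∎
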